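# The Exact Worst-Case Tracking Error of Linearized Stochastic Power Control in Large Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic power control is studied on a cellular uplink whose channels drift, with the error measured at the powers actually transmitted. We use a linearized model with Gauss–Markov or random-walk drift. The interference matrix is unknown and has norm at most $\rho<1$, and the drift and the measurement noise share an unknown spatial covariance. We determine exactly the least long-run mean-squared error that a linear recursion, common to all users, can guarantee over networks of all sizes. It is the root of a scalar Riccati equation, and a fixed-step recursion *without* averaging attains it. No step-size schedule, averaging window or forgetting factor does better in the worst case. If the matrix may have entries of either sign, as in general stochastic approximation, then no algorithm at all does better, even a centralized and nonlinear one. For a ring of cells with independent stationary drifts of any bounded spectrum, we also find the optimum linear recursion and its error.

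## I. INTRODUCTION AND SYSTEM MODEL

Das and Varanasi [1] accelerated the stochastic power control algorithm of [2] by Polyak–Ruppert averaging [3]. Their motivation was that path gains change, and for tracking they suggested fixed steps, windows and forgetting factors. Their analysis leaves two matters open:

- it treats a static channel, so it does not say how well any of these devices can track;
- the averages are computed alongside the basic recursion, while the mobiles go on transmitting the non-averaged powers.

A network that never stops adapting must obtain both its measurements and its signal-to-interference ratios (SIR's) from the powers it transmits. We ask how accurate those powers can be.

Tracking by stochastic approximation goes back to Dupač [4]. Particular recursions are analyzed in [5], [6] and, for power control, in [7], [8]. Ljung [9] showed that a second round of averaging imitates least squares with forgetting. For a static root, the error at the points of measurement was studied by Lai and Robbins [10]. Wei [11] showed that in fixed dimension it can be made asymptotically optimal by learning the Jacobian. Ge et al. [12] proved a lower bound on it for all step-size schedules of stochastic gradient descent. Integral constraints on strings of identical time-invariant controllers appear in [13]. We know of no earlier exact minimax solution of the noisy tracking problem with an unknown gain matrix.

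Our main results, for the linear model below, are two converses that exactly match a fixed-step recursion. Theorem 2 covers all common linear recursions on a ring of cells. Theorem 3 covers all algorithms, but uses signed matrices. Both use networks that are large relative to the time horizon. For slow random-walk drift, the error is $(1-\rho^2)^{-1/2}$ times what it would be if the network were known.

Consider $K$ users with fixed linear receivers, or decision feedback receivers with perfect feedback. The update direction in [1, (17)] is a noisy measurement of $\mathbf c-(\mathbf I-\mathbf X)\mathbf w$. Here $\mathbf w$ is the power vector, $\mathbf X\ge0$ is the normalized interference matrix, and $\mathbf c$ is the normalized noise power. Component $i$ equals $w_i(\gamma_i^*/\gamma_i-1)$, where $\gamma_i$ is the SIR and $\gamma_i^*$ its target.

From now on $\mathbf w(t)$ is the deviation of the transmitted powers from a nominal optimum. We keep first-order terms in the changes of gains and powers, and freeze the covariance of the measurement noise. The error and its measurement become

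$$\mathbf e(t)=\mathbf b(t)-\mathbf A\mathbf w(t),\qquad \mathbf y(t)=\mathbf e(t)+\boldsymbol\xi(t),\qquad \mathbf A=\mathbf I-\mathbf X, \tag{1}$$

where $\mathbf b(t)$ collects the effect of the changing gains. All our results concern model (1). Except in Theorem 4 and Corollary 1, we assume

$$\mathbf b(t)=\alpha\,\mathbf b(t-1)+\boldsymbol\beta(t),\qquad \mathbf b(0)=\mathbf 0,\qquad 0<\alpha\le1. \tag{2}$$

The vectors $\boldsymbol\xi(t),\boldsymbol\beta(t)$, $t\ge1$, have zero mean and are mutually uncorrelated. Their covariances are $\mathbf R$ and $q\mathbf R$, with $q>0$ and $\operatorname{tr}\mathbf R=K$. The algorithm knows $\alpha$, $q$ and a number $\rho\in(0,1)$ bounding the spectral norm $\|\mathbf X\|$. It knows neither $\mathbf X$ nor $\mathbf R$. We write

$$\delta=1-\rho^2,\qquad J_n=\frac1{nK}\sum_{t=1}^nE\|\mathbf e(t)\|^2 .$$

For irreducible $\mathbf X\ge0$, the norm bound is the feasibility condition of [1] in suitable units. Indeed, let $\mathbf l,\mathbf r$ be the left and right Perron vectors, and rescale coordinate $i$ by $\sqrt{l_i/r_i}$. The two Perron vectors then coincide, so the norm equals the Perron root.

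## II. LINEAR RECURSIONS ON A RING

A *linear recursion* is a rule

$$\mathbf w(t)=\sum_{s<t}C_{ts}\,\mathbf y(s),\qquad t=1,\dots,n, \tag{3}$$

where $\mathbf C$ is any deterministic, real, strictly lower triangular $n\times n$ matrix. Every user applies the same coefficients to its own measurements. This class contains all deterministic step-size schedules and momentum terms. It also contains every scheme that transmits a running, windowed or exponentially weighted average of such iterates.

Put $\mathbf d(t)=\mathbf b(t)+\boldsymbol\xi(t)$, so that $E\,\mathbf d(t)\mathbf d(s)^T=\Sigma_{ts}\mathbf R$ for an $n\times n$ matrix $\boldsymbol\Sigma\succeq\mathbf I$. Solving (1) and (3) gives

$$\mathbf y(t)=\sum_sH_{ts}(\mathbf X/\rho)\,\mathbf d(s),\qquad \mathbf H(z)=\big(\mathbf I+(1-\rho z)\mathbf C\big)^{-1}. \tag{4}$$

Since $\mathbf C$ is nilpotent, the entries of $\mathbf H$ are polynomials of degree less than $n$.

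Let $\oint$ denote the average over the unit circle. For $0\le\theta\le1$ define

$$f_\theta(z)=1-\theta+\frac{\theta\,\delta}{|1-\rho z|^2},\qquad \mathbf Q_\theta=\oint\mathbf H\boldsymbol\Sigma\mathbf H^*f_\theta=(1-\theta)\mathbf Q_0+\theta\mathbf Q_1 .$$

The *ring* is the network in which each user is disturbed by its predecessor: $(\mathbf X\mathbf v)_i=\rho v_{i-1}$, with indices modulo $K$. We give it the covariance

$$(\mathbf R_\theta)_{ij}=\oint z^{i-j}f_\theta=\begin{cases}1,&i=j,\\ \theta\rho^{|i-j|},&i\ne j.\end{cases}$$

Let $K\ge n$. For a user $i\ge n$, the sum (4) does not wrap around the ring, and so

$$1+E\,e_i(t)^2=E\,y_i(t)^2=(\mathbf Q_\theta)_{tt}. \tag{5}$$

When $\theta=0$, this holds for every user by symmetry.

The next lemma expresses the independent case $\theta=0$ and the correlated case $\theta=1$ through one scalar process.

**Lemma 1:** Let $\mathbf F=\mathbf I+\delta\mathbf C$. There are jointly Gaussian zero-mean vectors $d,u,u'\in\mathbb R^n$ such that $d$ has covariance $\boldsymbol\Sigma$, $u'$ is independent of $d$ and has the same law as $u$, and

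$$\mathbf Fu=d+\rho u',\qquad \mathbf Q_0=\delta\operatorname{Cov}(u),\qquad \mathbf Q_1=\operatorname{Cov}(u-\rho u'). \tag{6}$$

**Proof:** The map $\zeta=(\rho-z)/(1-\rho z)$ is a bijection of the unit circle. It satisfies

$$1-\rho\zeta=\frac{\delta}{1-\rho z},\qquad |d\zeta|=f_1(z)|dz|,\qquad |1-\rho\zeta|^2|dz|=\delta|d\zeta| .$$

The first identity gives

$$\mathbf H(z)=(1-\rho\zeta)(\mathbf F-\rho\zeta\mathbf I)^{-1}=(1-\rho\zeta)\sum_{k\ge0}\mathbf G_k\zeta^k,\qquad \mathbf G_k=\rho^k\mathbf F^{-k-1}.$$

The series converges because every eigenvalue of $\mathbf F$ is 1. Set $\mathbf G_{-1}=\mathbf 0$. The other two identities and Parseval's formula in $\zeta$ give

$$\mathbf Q_0=\delta\sum_{k\ge0}\mathbf G_k\boldsymbol\Sigma\mathbf G_k^T,\qquad \mathbf Q_1=\sum_{k\ge0}(\mathbf G_k-\rho\mathbf G_{k-1})\boldsymbol\Sigma(\mathbf G_k-\rho\mathbf G_{k-1})^T. \tag{7}$$

Take independent $N(0,\boldsymbol\Sigma)$ vectors $d^{(0)},d^{(1)},\dots$. Then $d=d^{(0)}$, $u=\sum_k\mathbf G_kd^{(k)}$ and $u'=\sum_k\mathbf G_kd^{(k+1)}$ have the stated properties. ∎

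## III. OPTIMUM TRACKING

Let $p$ be the positive solution of

$$p=\alpha^2p+q-\delta\,\frac{\alpha^2p^2}{1+p}, \tag{8}$$

that is, of $(1-\alpha^2\rho^2)p^2+(1-\alpha^2-q)p-q=0$. It is unique, and $p>q$. Consider the non-averaged recursion

$$\mathbf w(t+1)=\alpha\,\mathbf w(t)+a\,\mathbf y(t),\qquad \mathbf w(1)=\mathbf 0,\qquad a=\frac{\alpha p}{1+p}. \tag{9}$$

For a random walk ($\alpha=1$), this is the basic algorithm of [1], [2] with a fixed step.

Equation (8) is the modified Riccati equation that arises in Kalman filtering when observations are lost with probability $\rho^2$ [14]. Its use against a disc of uncertain gains is familiar from consensus problems [15], and our first theorem is an instance of that device.

**Theorem 1:** For every $K$, every $\mathbf R$ and every real $\mathbf X$ with $\|\mathbf X\|\le\rho$, recursion (9) gives $E\|\mathbf e(t)\|^2\le Kp$ for all $t$.

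**Proof:** With $\mathbf M=\alpha\mathbf I-a\mathbf A$, we have $\mathbf e(1)=\boldsymbol\beta(1)$ and

$$\mathbf e(t+1)=\mathbf M\mathbf e(t)-a\mathbf A\boldsymbol\xi(t)+\boldsymbol\beta(t+1).$$

Expand this recursion and use $\mathbf M\mathbf A=\mathbf A\mathbf M$. The result is $E\|\mathbf e(t)\|^2=\operatorname{tr}(\mathbf R\mathbf P_t)$, where

$$\mathbf P_1=q\mathbf I,\qquad \mathbf P_{t+1}=\mathbf M^T\mathbf P_t\mathbf M+a^2\mathbf A^T\mathbf A+q\mathbf I .$$

Suppose $\mathbf P_t\preceq p\mathbf I$. Since $a^2(1+p)=\alpha ap$ and $\mathbf A+\mathbf A^T-\mathbf A^T\mathbf A=\mathbf I-\mathbf X^T\mathbf X\succeq\delta\mathbf I$,

$$\mathbf P_{t+1}\preceq(\alpha^2p+q)\mathbf I-\alpha ap\,(\mathbf I-\mathbf X^T\mathbf X)\preceq p\mathbf I .$$

The claim follows by induction. ∎

The converse rests on a conflict between the two environments of Lemma 1. A recursion whose error is small under independent disturbances can remove correlated disturbances only slowly. Put

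$$\varphi(\mu)=\frac{1+\rho^2\mu}{1+\mu}=1-\frac{\delta\mu}{1+\mu},$$

so that (8) reads $p=\alpha^2p\,\varphi(p)+q$.

**Lemma 2:** For every linear recursion there are numbers $\mu_1,\dots,\mu_n\ge0$ and $\pi_1,\dots,\pi_{n+1}$, with $q\le\pi_t\le tq$, such that for $t\le n$

$$(\mathbf Q_0)_{tt}\ge1+\mu_t,\qquad (\mathbf Q_1)_{tt}\ge1+\pi_t,\qquad \pi_{t+1}\ge\alpha^2\pi_t\,\varphi(\mu_t)+q. \tag{10}$$

**Proof:** In Lemma 1, realize $d_t=b_t+\xi_t$. Here $b$ is the scalar version of (2), $\xi$ is white with unit variance, and $b,\xi,u'$ are independent and Gaussian.

We work in the Hilbert space of square-integrable random variables. Let $\mathcal U_t=\operatorname{span}(u_1,\dots,u_{t-1})$. For fixed $t$, a tilde denotes the component orthogonal to $\mathcal U_t$. As $\mathbf F$ is lower triangular with unit diagonal, (6) implies

$$u_t-\rho u_t'-d_t\in\mathcal U_t\subset\operatorname{span}(d_s,u_s':s<t). \tag{11}$$

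Write $u_t'=h+\iota$, where $h$ is the projection of $u_t'$ on the span of $u_1',\dots,u_{t-1}'$. Define

$$m=\tilde b_t+\rho\tilde h,\qquad \mu_t=Em^2,\qquad \pi_t=E\tilde b_t^2,\qquad \sigma^2=E\tilde u_t^2 .$$

The definition of $\pi_t$ also applies at $t=n+1$, and $q\le\pi_t\le Eb_t^2\le tq$.

Because $u$ and $u'$ have the same law, $E\iota^2=\sigma^2$. The variables $\xi_t$ and $\iota$ are orthogonal to each other, to $b_t$, to $h$, and by (11) to $\mathcal U_t$. Hence

$$\tilde u_t=m+\xi_t+\rho\iota$$

is an orthogonal sum. It follows that $\sigma^2=\mu_t+1+\rho^2\sigma^2$, or $\delta\sigma^2=1+\mu_t$.

The first two inequalities now follow from (6) and (11):

$$(\mathbf Q_0)_{tt}=\delta Eu_t^2\ge\delta\sigma^2=1+\mu_t,\qquad (\mathbf Q_1)_{tt}=E(u_t-\rho u_t')^2\ge E\tilde d_t^{\,2}=1+\pi_t .$$

Finally, $\mathcal U_{t+1}$ is the orthogonal sum of $\mathcal U_t$ and the line through $\tilde u_t$. Also, $\beta_{t+1}$ is orthogonal to $b_t$ and to $\mathcal U_{t+1}$. Therefore

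$$\pi_{t+1}=\alpha^2\Big(\pi_t-\frac{(E\tilde b_t\tilde u_t)^2}{\sigma^2}\Big)+q .$$

Here $(E\tilde b_t\tilde u_t)^2=(E\tilde b_tm)^2\le\pi_t\mu_t$ and $\sigma^2=(1+\mu_t)/\delta$. This gives the third inequality. ∎

**Theorem 2:** Let

$$\theta=\frac{q}{q+\delta a^2},\qquad \epsilon_n=\frac{p^2}{q+\delta a^2}\,\frac{\log(n+1)}n .$$

On the ring with $K\ge n$ users and covariance $\mathbf R_\theta$, every linear recursion has

$$J_n\ge(1-n/K)(p-\epsilon_n).$$

Consequently, with the supremum over all $K$, all $\mathbf R$ and all $\mathbf X\ge0$ of norm at most $\rho$,

$$\lim_{n\to\infty}\ \inf_{\mathbf C}\ \sup_{K,\mathbf X,\mathbf R}J_n=p .$$

**Proof:** Let $\kappa=\alpha^2\varphi(p)=1-q/p\in(0,1)$. The last inequality in (10) can be written as

$$\frac{\pi_{t+1}}p\ge\kappa\,\frac{\pi_t\varphi(\mu_t)}{p\,\varphi(p)}+(1-\kappa).$$

Concavity of the logarithm then gives

$$\log\frac{\pi_{t+1}}{\pi_t}\ge-\frac qp\log\frac{\pi_t}p+\kappa\log\frac{\varphi(\mu_t)}{\varphi(p)} .$$

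The function $\log\varphi$ is convex on $[0,\infty)$, since its second derivative is $(1+\mu)^{-2}-\rho^4(1+\rho^2\mu)^{-2}\ge0$. Moreover, $\kappa\varphi'(p)/\varphi(p)=-\delta a^2/p^2$. Bounding $\log\varphi$ by its tangent at $p$, and using $\log x\le x-1$, we obtain

$$\log\frac{\pi_{t+1}}{\pi_t}\ge-\frac{q(\pi_t-p)+\delta a^2(\mu_t-p)}{p^2}.$$

Sum over $t\le n$. The left side adds up to at most $\log(n+1)$. By the first two inequalities in (10),

$$\frac1n\operatorname{tr}\mathbf Q_\theta-1\ \ge\ \frac1n\sum_{t=1}^n\big(\theta\pi_t+(1-\theta)\mu_t\big)\ \ge\ p-\epsilon_n. \tag{12}$$

Applying (5) to users $n,\dots,K$ proves the bound on $J_n$. Letting $K\to\infty$ and using Theorem 1 proves the limit. ∎

## IV. CENTRALIZED AND NONLINEAR ALGORITHMS

An *algorithm* now means any measurable rule that chooses $\mathbf w(t)$ from the whole vectors $\mathbf y(1),\dots,\mathbf y(t-1)$ and an independent random seed. It may probe the system and try to identify $\mathbf X$. In this section $\mathbf X$ may have entries of either sign.

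**Theorem 3:** Let the disturbances be jointly Gaussian with $\mathbf R=\mathbf I$. For every $n$,

$$p-\epsilon_n\ \le\ \inf_{\text{algorithms}}\ \sup_{K,\ \|\mathbf X\|\le\rho}J_n\ \le\ p .$$

The proof reduces arbitrary algorithms to linear recursions by rotational invariance. This idea comes from lower bounds for noiseless matrix-vector queries, in particular the block Krylov reduction of Chewi et al. [16]. We prove the version needed here.

**Proof:** The upper bound is Theorem 1. For the lower bound, fix $n$, take $\theta$ from Theorem 2, and let $K\to\infty$ through even values.

Let $\mathbf O$ be a direct sum of plane rotations whose angles are the quantiles of the density $f_\theta(e^{i\omega})/\pi$ on $[0,\pi]$. Then $K^{-1}\operatorname{tr}\mathbf O^k\to\oint z^kf_\theta$ for each integer $k$. Put

$$\mathbf Z=\mathbf V\mathbf O\mathbf V^T,\qquad \mathbf X=\rho\mathbf Z,$$

where $\mathbf V$ is a Haar orthogonal matrix independent of the disturbances. It suffices to bound the average of $J_n$ over $\mathbf V$. The estimates below are uniform over algorithms, so we may fix the seed.

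*Step 1: representation.* Define recursively $\mathcal L_t=\operatorname{span}(\mathbf g_s,\mathbf y(s):s<t)$ and a unit vector $\mathbf g_t\perp\mathcal L_t$ such that $\mathbf w(t)\in\mathcal L_t+\mathbb R\mathbf g_t$. Choose $\mathbf g_t$ as a measurable function of the past measurements. Then

$$\mathbf w(t)=\sum_{s<t}C_{ts}\mathbf y(s)+\sum_{s\le t}C'_{ts}\mathbf g_s$$

with random coefficients. Solving as in (4),

$$\frac{\mathbf y(t)}{\sqrt K}=\sum_sH_{ts}(\mathbf Z)\frac{\mathbf d(s)}{\sqrt K}+\sum_sH'_{ts}(\mathbf Z)\,\mathbf g_s. \tag{13}$$

Here $\mathbf H$ corresponds to the random matrix $\mathbf C$, and the $H'_{ts}$ are real polynomials of degree at most $n$.

*Step 2: invariance.* We claim that, given $\mathbf y(1),\dots,\mathbf y(t-1)$, the law of $(\mathbf Z,\mathbf d(\cdot))$ is invariant under

$$(\mathbf Z,\mathbf d(\cdot))\mapsto(\mathbf W\mathbf Z\mathbf W^T,\mathbf W\mathbf d(\cdot))$$

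for every orthogonal $\mathbf W$ that fixes $\mathcal L_t$ pointwise. This holds for $t=1$ by construction.

Suppose it holds for $t$. The subgroup that also fixes $\mathbf g_t$ fixes $\mathbf w(t)$, so it sends $\mathbf y(t)$ to $\mathbf W\mathbf y(t)$. Apply an independent Haar element of this subgroup, which leaves the conditional law unchanged. Given the original sample and the resulting value of $\mathbf y(t)$, that element is uniform on a coset of the stabilizer of this value. The law conditioned also on $\mathbf y(t)$ is therefore invariant under the stabilizer. This is the claim for $t+1$.

*Step 3: inner products.* Let $|k|\le n$. The quantity $K^{-1}\mathbf d(s)^T\mathbf Z^k\mathbf d(s')$ has mean $\Sigma_{ss'}K^{-1}\operatorname{tr}\mathbf O^k$ and variance $O(1/K)$.

Next let $\mathbf v$ be $\mathbf Z^k\mathbf d(s)/\sqrt K$ for any $s$, or $\mathbf Z^k\mathbf g_s$ for $s<t$. Given the past, let $\mathbf x$ be an independent uniform unit vector in $\mathcal L_t^\perp$. By Step 2, $\mathbf g_t^T\mathbf v$ has the law of $\mathbf x^T\mathbf v$. Thus

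$$E(\mathbf g_t^T\mathbf v)^2\le \frac{E\|\mathbf v\|^2}{K-2n}\to0 .$$

Likewise, $\mathbf g_t^T\mathbf Z^k\mathbf g_t$ has the law of $\mathbf x^T\mathbf Z^k\mathbf x$. Given $\mathbf Z$ and the past, the latter has mean $K^{-1}\operatorname{tr}\mathbf O^k+O(n/K)$ and variance $O(1/K)$.

*Step 4: conclusion.* Consider the vectors $\mathbf Z^k\mathbf d(s)/\sqrt K$ and $\mathbf Z^k\mathbf g_s$, for $0\le k\le n$ and $1\le s\le n$. By Step 3, their Gram matrix converges in probability to

$$\operatorname{diag}(\mathbf T\otimes\boldsymbol\Sigma,\ \mathbf T\otimes\mathbf I),\qquad T_{jk}=\oint z^{k-j}f_\theta .$$

This limit is positive definite because $f_\theta>0$. Fix $\eta\in(0,1)$. With probability tending to one, the Gram matrix dominates $1-\eta$ times its limit. On that event, whatever the random coefficients are, (13) and (12) give

$$\frac1{nK}\sum_t\|\mathbf y(t)\|^2\ge\frac{1-\eta}n\operatorname{tr}\mathbf Q_\theta\ge(1-\eta)(1+p-\epsilon_n).$$

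Since $\boldsymbol\xi(t)$ is independent of $\mathbf e(t)$, the expectation of the left side is one plus the average of $J_n$. Let $K\to\infty$ and then $\eta\to0$. ∎

## V. TRACKING WITH AVERAGING

Averaging can still help in two settings outside Theorem 2. The first is that of powers which are computed but not transmitted.

Let $\alpha=1$ and $q\to0$. Then $p\sim\sqrt{q/\delta}$. If $\mathbf X$ were known, one could recover $\mathbf d(t)$ and apply the Kalman predictor. Its error is given by (8) with $\delta=1$, and is asymptotic to $\sqrt q$. In the spirit of [9], averaging reaches this smaller value without knowing $\mathbf X$.

**Proposition 1:** Let $\alpha=1$. Transmit $\mathbf w(t+1)=\mathbf w(t)+\frac12\mathbf y(t)$, and compute

$$\bar{\mathbf w}(t+1)=(1-k)\bar{\mathbf w}(t)+k\mathbf w(t),\qquad k=\sqrt q,$$

both starting from zero. Put $\bar{\mathbf e}=\mathbf b-\mathbf A\bar{\mathbf w}$. As $q\to0$ with $\rho$ fixed,

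$$\sup_tK^{-1}E\|\bar{\mathbf e}(t)\|^2\le\sqrt q+O(q^{3/4}),$$

uniformly in $K$, $\mathbf X$ and $\mathbf R$.

**Proof:** Use the norm $(K^{-1}E\|\cdot\|^2)^{1/2}$. For $q\le\delta/2$, the induction in Theorem 1, with $1$ in place of $p$ and $a=1/2$, bounds the norm of $\mathbf e(t)$ by 1. We have $\bar{\mathbf e}(1)=\boldsymbol\beta(1)$ and

$$\bar{\mathbf e}(t+1)=(1-k)\bar{\mathbf e}(t)+[\boldsymbol\beta(t+1)-k\boldsymbol\xi(t)]+k\mathbf y(t).$$

The initial value and the bracketed terms together contribute squared norm at most $(q+k^2)/(2k-k^2)=\sqrt q+O(q)$. For the remaining terms, use

$$\mathbf y(t)=2\mathbf A^{-1}\big(\mathbf e(t)-\mathbf e(t+1)+\boldsymbol\beta(t+1)\big).$$

Summation by parts bounds the norm of their contribution by $2k(2+\sqrt{q/k})/(1-\rho)=O(\sqrt q)$. The triangle inequality completes the proof. ∎

The computed averages thus improve on $p$ by the factor $\delta^{-1/2}$. By Theorem 2, no linear recursion can transfer any part of this worst-case gain to the transmitted powers.

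The second setting is a ring whose disturbances are known to be independent across users. Here the best weighting of past measurements can be found for any bounded drift spectrum.

**Theorem 4:** Consider the ring with $K\ge n$ and $\mathbf R=\mathbf I$. In place of (2), let the drifts be zero-mean and stationary, uncorrelated across users and with the noise, with a common bounded spectral density $S-1$. For $\nu>0$, let $Y$ be the positive solution, at each frequency, of

$$Y(\rho^2Y+\delta S)=\nu\delta S. \tag{14}$$

There is a unique $\nu$ for which

$$\oint\log(\rho^2+\delta S/Y)=0. \tag{15}$$

For this $\nu$,

$$\lim_{n\to\infty}\inf_{\mathbf C}J_n=\oint Y-1. \tag{16}$$

The limit is attained by the time-invariant recursion with transfer function $(F-1)/\delta$, where $F$ is the minimum-phase (outer) factor of $\rho^2+\delta S/Y$.

Setting $\rho=0$ in (14)–(16) gives the Kolmogorov–Szegő prediction formula $\exp(\oint\log S)-1$.

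**Proof:** As $\nu$ increases, $Y$ increases continuously from 0 to $\infty$, uniformly in frequency. The integral in (15) therefore decreases strictly from $+\infty$ to $\log\rho^2<0$. This determines $\nu$. For $x\ge1$ put

$$\psi(x)=\min_{y>0}\,[\,y+\nu\log(\rho^2+\delta x/y)\,].$$

Equation (14) identifies the minimizer at $x=S$. Hence (15) gives $\oint\psi(S)=\oint Y$.

By (6), $\mathbf F\mathbf Q_0\mathbf F^T=\rho^2\mathbf Q_0+\delta\boldsymbol\Sigma$. Since $\det\mathbf F=1$, every linear recursion has $\mathbf Q_0\succ0$ and obeys

$$\det(\rho^2\mathbf Q_0+\delta\boldsymbol\Sigma)=\det\mathbf Q_0 .$$

Thus $\operatorname{tr}\mathbf Q_0=\Psi(\mathbf Q_0)$, where

$$\Psi(\mathbf Q)=\operatorname{tr}\mathbf Q+\nu\log\det(\rho^2\mathbf Q+\delta\boldsymbol\Sigma)-\nu\log\det\mathbf Q .$$

Because $\boldsymbol\Sigma\succeq\mathbf I$, the function $\Psi$ tends to infinity when an eigenvalue of $\mathbf Q$ tends to 0 or $\infty$. It therefore has a minimizer over $\mathbf Q\succ0$, at which

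$$\nu\rho^2(\rho^2\mathbf Q+\delta\boldsymbol\Sigma)^{-1}=\nu\mathbf Q^{-1}-\mathbf I .$$

So the minimizer commutes with $\boldsymbol\Sigma$. Diagonalizing both gives $\operatorname{tr}\mathbf Q_0\ge\operatorname{tr}\psi(\boldsymbol\Sigma)$.

Szegő's theorem [17] states that $n^{-1}\operatorname{tr}\psi(\boldsymbol\Sigma)\to\oint\psi(S)$ for Toeplitz matrices with bounded real symbol $S$ and for $\psi$ continuous on an interval containing its range. With (5), this proves the lower bound.

For the upper bound, note that $\rho^2+\delta S/Y$ is even, bounded, and at least $\rho_1^2$ for some $\rho_1>\rho$. Its outer factor $F$ therefore has real coefficients and satisfies $|F|\ge\rho_1$ in the unit disc. By (15), $F(0)=1$, so $(F-1)/\delta$ is strictly causal.

For this recursion, the $t$-th diagonal entry of $\mathbf G_k\boldsymbol\Sigma\mathbf G_k^T$ equals $\rho^{2k}\oint S|h_{k,t}|^2$, where $h_{k,t}$ consists of the first $t$ Taylor terms of $F^{-k-1}$. It converges to $\rho^{2k}\oint S|F|^{-2k-2}$ as $t\to\infty$, and it is at most $\rho^{2k}\rho_1^{-2k-2}\sup S$. Dominated convergence in (7) gives

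$$(\mathbf Q_0)_{tt}\to\oint\frac{\delta S}{|F|^2-\rho^2}=\oint Y .$$

Averaging over $t$ and using (5) completes the proof. ∎

**Corollary 1:** Let $S=1+q/|1-\alpha e^{i\omega}|^2$ with $\frac12\le\alpha<1$. If $\sqrt q\log(2/\delta)$ is below an absolute constant, the value (16) is $O(\sqrt q\log(2/\delta))$, uniformly in $\alpha$.

**Proof:** Put $M=\min(\sqrt S,1/\delta)$, $m=\oint M$ and $\ell=\delta^{-1}\oint\log^+(\delta^2S)$. For $|\omega|\le\pi$ we have $S\le1+5q/\omega^2$. Hence

$$\log^+(\delta^2S)\le\log(1+5\delta^2q/\omega^2),\qquad M-1\le\min\big(5q/\omega^2,\ \sqrt{5q}/|\omega|,\ 1/\delta\big).$$

Integration gives $\ell\le\sqrt{5q}$ and $m=1+O(\sqrt q\log(2/\delta))$.

Take $Y'=cM$ with $c=m/(1-\ell)$. On each of the sets $\{\delta^2S\le1\}$ and $\{\delta^2S>1\}$,

$$\log(\rho^2+\delta S/Y')\le\log^+(\delta^2S)+\log\big(1+\delta(M/c-1)\big).$$

The average of the right side is at most $\delta(\ell+m/c-1)=0$. By the definition of $\psi$, it follows that $\oint Y=\oint\psi(S)\le\oint Y'=m^2/(1-\ell)$. ∎

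For slow drift close to a random walk, independence therefore reduces the load penalty on the ring from $\delta^{-1/2}$ to at most a logarithm. In particular, the spatial correlation in Theorem 2 cannot be dropped.

## VI. NUMERICAL EXAMPLES

The numbers below are evaluations of the formulas, not simulations.

**Example 1:** Take a random walk with $q=10^{-4}$. If the network is known, the Kalman predictor has error $0.01005$. If it is unknown, (8) and (9) give the following values.

| $\rho$ | step $a$ | minimax error $p$ | loss |
|---|---|---|---|
| 0.5 | 0.0115 | 0.0116 | 0.6 dB |
| 0.9 | 0.0227 | 0.0232 | 3.6 dB |
| 0.99 | 0.0684 | 0.0734 | 8.6 dB |

**Example 2:** Take the ring of Theorem 4 with $\rho^2=1/2$. Let $S=25$ on a fraction $\log(4/3)/\log4\approx0.208$ of the band, and $S=1$ elsewhere. Then $\nu=6$, and $Y$ takes the values 5 and 2. The error is $4.98$ without power control and $1.62$ with the optimum linear recursion. A central controller that knows the network attains $0.95$.

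## VII. CONCLUSIONS

In the linearized model with Gauss–Markov drift, the least worst-case tracking error of a common linear recursion is the root of (8), and the non-averaged recursion (9) attains it. For signed gain matrices, the same recursion is asymptotically minimax among all algorithms. Averaging improves powers that are only computed. On a ring with independent drifts, Theorem 4 gives the best linear weighting for the transmitted powers.

The converses use networks that are large relative to the horizon. They do not apply to a fixed small network observed for long enough to be identified. We have also not determined whether nonlinear algorithms can beat $p$ by exploiting the non-negativity of a physical interference matrix.
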